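# Mechanism design for resource allocation from approximation algorithms, with applications to single-path routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents contribute privately known amounts of resources, may hide some of them, and cannot be paid. Liu, Liu and Tang showed that in this model an *exact* algorithm for the max-min objective yields an optimal strategy-proof mechanism. We study what an *approximation* algorithm yields. We assume free disposal, and that each agent holds $d$ kinds of resources in integer amounts between $0$ and $C$.

For constant $d$, every polynomial-time approximation algorithm can be made strategy-proof with the same ratio. For polynomially bounded $C$, every FPTAS can be made strategy-proof. In general, however, the gap between algorithms and mechanisms is exponential. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we construct a problem with one agent and $C=1$ that has a PTAS, although no deterministic polynomial-time strategy-proof mechanism has ratio $2^{d^{1-\delta}}$ for any $\delta>0$. No polynomial-time truthful-in-expectation mechanism has a polynomial ratio either. The problem has a promise on its public input, which can be dropped if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

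We also prove nearly matching unconditional bounds for black-box reductions when $C=1$, and we apply the results to single-path routing.

## 1. Introduction

Algorithmic mechanism design began with the question of Nisan and Ronen [15] of whether incentives make approximation harder. Liu, Liu and Tang [14] brought this question to resource allocation without money. In their model utilities are public, an agent's type is the amount of resources she holds, and she can lie only by hiding some of them. They turn any exact algorithm for the max-min objective into an optimal strategy-proof mechanism.

Their mechanism lowers every utility to the optimal value, which can only grow when more resources are reported. The value found by an approximation algorithm need not grow. The reduction therefore gives no efficient mechanism for NP-hard problems, such as routing each file along a single path. This leaves the following question.

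*If a resource allocation problem can be approximated in polynomial time, can a polynomial-time strategy-proof mechanism approximate it equally well?*

One might expect so. With one agent, a mechanism only has to compute a monotone approximation to a monotone function, and a $(1+\varepsilon)$-approximation is already within $1+\varepsilon$ of monotone at every input. We show that the answer is yes when agents hold few kinds of resources. In general it is no, by an exponential margin, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### Main results

There are $n$ agents with types in $\{0,\dots,C\}^d$, and utilities can be lowered freely.

1. **Black-box reductions**

   - Any $\alpha$-approximation algorithm yields an individually rational, strategy-proof $\alpha$-approximation with $n\lceil\log_2(C+2)\rceil^d$ calls (Theorem 1).
   - In every dimension, an FPTAS yields a strategy-proof FPTAS if $C$ is polynomially bounded or the optimum scales with the resources (Corollary 1).
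   - Fix $\alpha>1$ and $C=1$, and allow polynomially many calls. The best ratio of a deterministic reduction is $2^{\tilde\Theta(d)}$. For randomized reductions, with calls counted in expectation, it is $2^{\tilde\Theta(\sqrt d)}$ (Corollary 2). The tildes hide logarithmic factors.

2. **An exponential gap between algorithms and mechanisms**

   Our main result, Theorem 4, applies to all polynomial-time mechanisms, black-box or not. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, there is a one-agent promise problem with a PTAS for which ratio $2^{d^{1-\delta}}$ is impossible for deterministic mechanisms. Every polynomial ratio is impossible for truthful-in-expectation mechanisms. The first bound is nearly tight, since ratio $2^{\varepsilon d}$ is achievable. The promise is unnecessary if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

3. **Application**

   **Single-path routing.** If each agent owns a constant number of links, approximation ratios carry over to strategy-proof mechanisms without loss. Without this restriction, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we construct a class of networks that has a PTAS but no polynomial-time truthful mechanism of ratio $2-\varepsilon$ (Theorem 5).

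The lower bounds share one idea. In a single instance, hiding resources gains the agent at most a factor $\alpha$. We arrange that a mechanism cannot tell whether a report is the upper end of such a profitable lie or the lower end of another. It must then respect a long chain of constraints, although no instance contains more than one link of the chain. The factors $\alpha$ multiply along the chain.

### Related work

Agents who hide resources also appear in the assignment problems of Dughmi and Ghosh [8]. Cembrano, Klimm, Knaack and Merino [4] study independence systems in this spirit. They convert approximately strategy-proof mechanisms into exactly strategy-proof ones by maximizing over all under-reports. Theorem 4 shows that, in the model of [14], no such conversion runs in polynomial time with constant loss unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

With money and private valuations, gaps between algorithms and mechanisms were proved by Papadimitriou, Schapira and Singer [16] and by Dobzinski and Vondrák [7]. Dobzinski [6] gave a setting with an FPTAS and no bounded truthful ratio. Here there are neither payments nor private valuations, and the only constraint is monotonicity. Positive results that turn an FPTAS into a mechanism with money appear in [3, 9].

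Two ideas in our lower bounds come from that literature. Chawla, Immorlica and Lucier [5] hide a single violation of monotonicity from both of its endpoints, and obtain a polynomial loss for black-box reductions with money. Dobzinski and Vondrák [7] use codes to place NP witnesses inside sets.

Our reductions are related to local monotonicity reconstruction [18]. Theorem 1 uses the dyadic structure familiar from that work and from transitive-closure spanners [2]. Exponential query lower bounds are known for reconstruction [1, 2, 18], and for restoring monotonicity while preserving an average [12]. Our lower bounds hold for inputs that are nearly monotone everywhere, and they extend from queries to running time.

## 2. The resource allocation problem

We use the model of [14], with nonnegative utilities so that ratios make sense.

**Definition 1.** An *environment* has a set $\mathcal P$ of public inputs. Each $p\in\mathcal P$ specifies $n$ agents, the type space $\{0,\dots,C\}^d$, a set of outcomes, utilities $u_i(o)\ge0$ and outside options $r_i\ge0$. It also specifies a set $FEA(s)$ of feasible outcomes for each profile $s=(s_1,\dots,s_n)$. We suppress $p$ when it is fixed, and we require the following.

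- *Resource monotonicity.* If $t\le s$ coordinatewise, then $FEA(t)\subseteq FEA(s)$.
- *Free disposal.* Given $o\in FEA(s)$ and numbers $0\le v_i\le u_i(o)$, one can efficiently find an outcome in $FEA(s)$ with utilities $v_1,\dots,v_n$.
- Every $FEA(s)$ contains an *individually rational* (IR) outcome, meaning one with $u_i(o)\ge r_i$ for all $i$.

The environment is *explicit* if feasibility and utilities are computable in polynomial time.

Free disposal is the continuity assumption of [14], imposed at every feasible outcome. Let $w(o)=\min_i u_i(o)$. Let $OPT(s)$ be the maximum of $w$ over the IR outcomes in $FEA(s)$, which we assume is attained. It is nondecreasing in $s$.

**Definition 2.** An *$\alpha$-approximation algorithm* $\mathcal A$ returns an IR outcome in $FEA(s)$ with $w(\mathcal A(s))\ge OPT(s)/\alpha$.

**Definition 3.** A *mechanism* $\mathcal M$ maps each reported profile $s$ to an outcome in $FEA(s)$.

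- It is *strategy-proof* (SP) if $u_i(\mathcal M(s))$ is nondecreasing in $s_i$ for every $i$.
- A randomized mechanism is *truthful in expectation* if $\mathbb E\,u_i(\mathcal M(s))$ is nondecreasing in $s_i$. It is *universally SP* if it is SP for every fixing of its coins.
- It has *ratio* $\beta$ if $\mathbb E\,w(\mathcal M(s))\ge OPT(s)/\beta$ for all $s$.

With one agent, max-min coincides with social welfare and an exact algorithm is SP. The lower bounds below are therefore purely computational.

## 3. Max-min from approximation algorithms

Fix an $\alpha$-approximation algorithm $\mathcal A$ and write $f(s)=w(\mathcal A(s))$. Both of our reductions have the following form.

> **Mechanism 1.** On input $s$:
> 1. compute a target $h_i(s)$ for each agent, calling $\mathcal A$ on several profiles;
> 2. among the queried profiles $t\le s$, pick one that maximizes $f(t)$;
> 3. starting from $\mathcal A(t)$, lower the utility of each agent $i$ to $\max\{r_i,h_i(s)\}$.

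**Lemma 1.** *Suppose that each $h_i$ is nondecreasing in $s_i$, and that $OPT(s)/\beta\le h_i(s)\le f(t)$ for some queried profile $t\le s$. Then Mechanism 1 is IR and SP, and has ratio $\beta$.*

*Proof.* The outcome chosen in step 2 is feasible at $s$ by resource monotonicity. It gives agent $i$ at least $r_i$ and at least $h_i(s)$, so step 3 is possible. Her final utility $\max\{r_i,h_i(s)\}$ is nondecreasing in $s_i$ and is at least $OPT(s)/\beta$. ∎

### 3.1 Few kinds of resources

**Theorem 1.** *Let $\ell=\lceil\log_2(C+2)\rceil$. Any $\alpha$-approximation algorithm yields an IR and SP mechanism of ratio $\alpha$ that makes at most $n\ell^d$ calls. For constant $d$ the reduction runs in polynomial time.*

*Proof.* Fix a balanced binary search tree on $\{0,\dots,C\}$ with at most $\ell$ levels, and count each node as its own ancestor. For a type $x$, let $A(x)$ be the set of types each of whose coordinates is an ancestor of the corresponding coordinate of $x$. Put
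$$D(x)=\{y\in A(x):y\le x\},\qquad U(x)=\{z\in A(x):z\ge x\},$$
$$h_i(s)=\max_{y\in D(s_i)}\ \min_{z\in U(y)}f(z,s_{-i}).$$
Every $z$ that occurs lies in $A(s_i)$, so $\ell^d$ calls per agent suffice.

Since $y\in U(y)$, we have $h_i(s)\le f(y,s_{-i})$ for some queried $y\le s_i$. Taking $y=s_i$ gives
$$h_i(s)\ge\min_{z\ge s_i}OPT(z,s_{-i})/\alpha=OPT(s)/\alpha .$$

For monotonicity, let $x\le x'$ and $y\in D(x)$. Let $y'$ be the coordinatewise lowest common ancestor of $y$ and $x'$. In a search tree the lowest common ancestor of two nodes lies between them, so $y'\in U(y)\cap D(x')$. It follows that $U(y')\subseteq U(y)$. The term for $y'$ in $h_i(x',s_{-i})$ is thus at least the term for $y$ in $h_i(x,s_{-i})$. Lemma 1 applies. ∎

### 3.2 Many kinds of resources

**Theorem 2.** *For every integer $\rho\ge0$, an $\alpha$-approximation algorithm with known $\alpha$ yields an IR and SP mechanism that makes at most $n\binom{d+\rho}{\rho}$ calls and has ratio $\alpha^{1+\lfloor dC/(\rho+1)\rfloor}$.*

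*Proof.* Let $g(x)=\lfloor\|x\|_1/(\rho+1)\rfloor$ and $H=\lfloor dC/(\rho+1)\rfloor$. Define
$$h_i(s)=\alpha^{g(s_i)-H}\max\{f(y,s_{-i}):y\le s_i,\ g(y)=g(s_i)\}.$$
Each such $y$ has $\|s_i-y\|_1\le\rho$, which gives the number of calls. The maximum lies between $OPT(s)/\alpha$ and $OPT(s)$, and the prefactor lies between $\alpha^{-H}$ and $1$.

Now increase $s_i$. If $g(s_i)$ is unchanged, the maximum is taken over a larger set. Otherwise the prefactor grows by a factor of at least $\alpha$, while the maximum falls by a factor of at most $\alpha$. Lemma 1 applies. ∎

Call an environment *scalable* if $OPT(s')\ge\theta\,OPT(s)$ whenever $s'\ge\theta s$ and $0<\theta\le1$.

**Corollary 1.** *If $C$ is polynomially bounded, or the environment is scalable, then an FPTAS yields an IR and SP FPTAS.*

*Proof.* In the first case, apply Theorem 2 with $\rho=0$ and $\alpha=1+\varepsilon/(dC+1)$. The ratio is at most $e^\varepsilon$.

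In the second case, first round each reported amount down to the set $\{0\}\cup\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}$. Rounding is monotone and loses a factor of at most $1+\varepsilon$. It leaves $O(\varepsilon^{-1}\log(C+1))$ possible amounts, so the first case applies. ∎

## 4. Limits of black-box reductions

From now on $C=1$, so a type is a subset of $d$ items. The hard environments of this section have one agent and no outside option.

A *black-box reduction* is given $d$, $\alpha$ and the report. It may run $\mathcal A$ on any type and may test any outcome for feasibility at any type. Each such operation is a call, and all other computation is free. Its guarantees must hold for every environment and every $\alpha$-approximation algorithm.

**Theorem 3.** *Let $\alpha>1$ and $d\ge2$, and consider a black-box reduction with ratio $\beta$.*

*(a) If it is deterministic and SP and makes at most $Q\ge1$ calls, then*
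$$\beta\ge\alpha^{\lfloor d/(243\lceil\log_2(dQ)\rceil)\rfloor}.$$

*(b) If it is truthful in expectation and makes at most $Q$ calls in expectation, then for every integer $\lambda\ge1$,*
$$1/\beta\le\alpha^{-\lfloor d/(243\lambda)\rfloor}+dQ\,2^{-\lambda}.$$

We first build the environment, which is used again in Section 5.

### 4.1 Exchanging one key for another

We need sets $a\subseteq b$ that carry two different secret keys, with neither set revealing the key of the other. We also need an algorithm to find its bearings on every other set.

A *key* is a string in $\{0,1\}^\lambda$. Fix a prime $q$, an odd number $N$, and a code $E:\{0,1\}^\lambda\to\mathbb F_q^N$ in which distinct keys agree in fewer than $N/2$ positions. A *block* consists of $N$ disjoint copies of the plane $\mathbb F_q^2$. Each of its $Nq^2$ points is an item.

- A *point set for $\kappa$* has exactly one point in each plane $\tau$, and that point has first coordinate $E(\kappa)_\tau$.
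- A *line set for $\kappa$* consists of one line in each plane $\tau$, and that line has slope $E(\kappa)_\tau$.
- A subset $z$ of the block is *thin* if it has at most one point in more than half of the planes. Otherwise it is *thick*.
- The set $z$ *shows* $\kappa$ if it is thin and contains a point set for $\kappa$, or is thick and is contained in a line set for $\kappa$.

Given two sets of keys $K^0$ and $K^1$, define the *grade* of $z$ as
$$\gamma(z)=\begin{cases}-1&\text{if $z$ is thin and shows no key in }K^0,\\ +1&\text{if $z$ is thick and shows no key in }K^1,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 2.**

*(a) Every set shows at most one key.*

*(b) If $z\subseteq z'$, then $\gamma(z)\le\gamma(z')$.*

*(c) For any keys $\kappa^0,\kappa^1$ there is a random pair $a\subseteq b$ such that $a$ is a uniform point set for $\kappa^0$ and $b$ is a uniform line set for $\kappa^1$.*

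*Proof.* (a) A thin set that shows $\kappa$ has exactly one point in more than half of the planes. A thick set that shows $\kappa$ has at least two points in more than half of the planes, and two points determine the slope. In either case the set determines more than half of the symbols of $E(\kappa)$, and hence determines $\kappa$.

(b) If both sets are thin, a key shown by $z$ is shown by $z'$. If both are thick, a key shown by $z'$ is shown by $z$. Otherwise $z$ is thin and $z'$ is thick, and $\gamma(z)\le0\le\gamma(z')$.

(c) Independently in each plane $\tau$, take a line of slope $E(\kappa^1)_\tau$ with a uniform intercept. Take the point on it whose first coordinate is $E(\kappa^0)_\tau$. The second coordinate of this point is uniform. ∎

By (c), the law of $a$ does not depend on $\kappa^1$, and the law of $b$ does not depend on $\kappa^0$. A random point on a random line is a familiar device in information-theoretic cryptography [17].

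### 4.2 The environment

Take $k$ disjoint blocks, and give block $j$ the key sets $K_j^0,K_j^1$. A type $s$ has a part in each block. Define
$$F(s)=\begin{cases}\alpha^k&\text{if some part has grade }+1,\\ 1&\text{if no part has grade $+1$ and some part has grade }-1,\\ \alpha^{\text{number of thin parts}}&\text{if all parts have grade }0.\end{cases}$$
An outcome is a pair $(t,v)$ consisting of a type $t$ and a number $v\ge0$. It has utility $v$, and it is feasible at $s$ if $t\subseteq s$ and $v\le F(t)$. This environment is resource monotone and has free disposal, and
$$OPT(s)=\max_{t\subseteq s}F(t)\in[1,\alpha^k].$$

Call a block *double* if both of its key sets are nonempty, and *dead* if both are empty.

**Lemma 3.** *If some block is dead or at most one block is double, then $\mathcal A(s)=(s,F(s))$ is an $\alpha$-approximation algorithm. If no block is double, then $OPT=F$.*

*Proof.* Let $t\subseteq s$. If $s$ has a part of grade $+1$, then $F(t)\le\alpha^k=F(s)$. Otherwise, by Lemma 2(b), $t$ has no such part. If $t$ then has a part of grade $-1$, we get $F(t)=1\le F(s)$.

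In the remaining case all parts of $t$ and of $s$ have grade $0$, so no block is dead. A block that is thin in $t$ and thick in $s$ has a key in $K_j^0$ and a key in $K_j^1$, so it is double. Hence $F(t)/F(s)$ is at most $\alpha$ raised to the number of double blocks. ∎

### 4.3 Proof of Theorem 3

Take $q=3$ and $N=26\lambda+1$. By Hoeffding's inequality, two uniform words agree in at least $N/2$ positions with probability at most $e^{-N/18}<4^{-\lambda}$. A union bound shows that a suitable code exists.

A block has $9N\le243\lambda$ items. We use $k=\lfloor d/(243\lambda)\rfloor$ blocks and ignore the other items. We may assume $k\ge1$. Each call can be answered by one evaluation of $F$.

Draw independent uniform keys $\kappa_j^0,\kappa_j^1$ for $1\le j\le k$. Draw pairs $a_j\subseteq b_j$ for these keys by Lemma 2(c), independently across blocks. Define the increasing sequence of types
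$$s(j)=(b_1,\dots,b_j,a_{j+1},\dots,a_k),\qquad 0\le j\le k. \tag{1}$$

In environment $W_j$, the blocks $i\le j$ have key sets $(\emptyset,\{\kappa_i^1\})$ and the blocks $i>j$ have key sets $(\{\kappa_i^0\},\emptyset)$. For $j\ge1$, environment $W_j^*$ is the same except that block $j$ has $(\{\kappa_j^0\},\{\kappa_j^1\})$. Lemma 3 applies to all of these environments.

Run the reduction, always with the same coins, and name the resulting utilities as follows:

- $X_j$ in $W_j$ on report $s(j)$;
- $X_j^-$ in $W_j^*$ on report $s(j-1)$;
- $X_j^+$ in $W_j^*$ on report $s(j)$.

The functions $F$ of $W_{j-1}$ and $W_j^*$ differ only on types whose $j$-th part shows $\kappa_j^1$. By Lemma 2(c), the run that defines $X_{j-1}$ is independent of $\kappa_j^1$. By Lemma 2(a), each of its calls shows at most one key in block $j$. With $\eta=Q2^{-\lambda}$, it follows that
$$\Pr[X_{j-1}\ne X_j^-]\le\eta .$$
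In the same way, the run that defines $X_j$ is independent of $\kappa_j^0$, so $\Pr[X_j\ne X_j^+]\le\eta$.

Lemma 3 gives $OPT(s(0))=\alpha^k$ in $W_0$ and $OPT(s(k))=1$ in $W_k$. Thus $\mathbb EX_0\ge\alpha^k/\beta$ and $X_k\le1$.

For (b), truthfulness in $W_j^*$ gives $\mathbb EX_j^-\le\mathbb EX_j^+$. All utilities lie in $[0,\alpha^k]$, so $\mathbb EX_{j-1}\le\mathbb EX_j+2\eta\alpha^k$. Summing over $j$ yields $\alpha^k/\beta\le1+2k\eta\alpha^k$, and $2k\le d$.

For (a), take $\lambda=\lceil\log_2(dQ)\rceil$, so that $2k\eta<1$. Some choice of the keys and sets then has $X_{j-1}=X_j^-$ and $X_j^+=X_j$ for every $j$. For this choice,
$$\alpha^k/\beta\le X_0\le X_1\le\dots\le X_k\le1. \qquad∎$$

**Corollary 2.** *Fix $\alpha>1$, $C=1$ and one agent.*

*(a) For $1\le k\le d$, the number of calls that a deterministic reduction needs for ratio $\alpha^k$ lies between $2^{\Omega(d/k)}/(2d)$ and $2^{O((d/k)\log 2k)}$. With polynomially many calls, the best ratio lies between $2^{\Omega(d/\log d)}$ and $2^{O(d)}$.*

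*(b) With polynomially many calls in expectation, the best truthful-in-expectation ratio lies between $2^{\Omega(\sqrt d)}$ and $2^{O(\sqrt{d\log d})}$.*

*The upper bounds hold for $n$ agents with $O(n)$ times as many calls.*

*Proof.* The lower bounds follow from Theorem 3, with $\lambda=\lceil\sqrt d\rceil$ in (b). The upper bounds in (a) follow from Theorem 2 with $\rho=\lfloor d/k\rfloor$ and with $\rho=0$.

For (b), let $\rho=\lceil\sqrt{d/\log d}\rceil$. Run the mechanism of Theorem 2 with probability $1/\binom{d+\rho}{\rho}$. Otherwise use one call to give every agent her outside option. The expected number of calls is at most $n+1$, and the ratio is at most $\binom{d+\rho}{\rho}\alpha^{1+d/\rho}$. ∎

## 5. Max-min in polynomial time

We now let the mechanism see the whole instance.

**Theorem 4.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is an explicit environment with one agent and $C=1$ that has a PTAS and satisfies the following.*

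*(a) For no $\delta>0$ is there a deterministic polynomial-time SP mechanism of ratio $2^{d^{1-\delta}}$. The same holds for universally SP mechanisms that meet this ratio with probability at least $1/2$.*

*(b) For no constant $c$ is there a polynomial-time truthful-in-expectation mechanism of ratio $d^c$.*

*The set $\mathcal P$ of public inputs is in $\mathrm{coNP}$. If $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, it can be taken to be in $\mathrm P$.*

The last hypothesis holds, for example, if factoring has no polynomial-size circuits. Part (a) is nearly tight, because Theorem 2 turns a PTAS into an SP mechanism of ratio $2^{\varepsilon d}$ for any fixed $\varepsilon>0$.

### 5.1 Replacing keys by witnesses

For languages $L_0,L_1\in\mathrm{NP}$, write $Y_0=L_0\setminus L_1$ and $Y_1=L_1\setminus L_0$. Call the pair *hard* if no family of polynomial-size circuits outputs $0$ on $Y_0$ and $1$ on $Y_1$. The next lemma is standard (compare [11]).

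**Lemma 4.** *If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, a hard pair exists. If $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$, a hard pair with $L_0\cap L_1=\emptyset$ exists.*

*Proof.* Let $L_b$ consist of the pairs of formulas $(\phi_0,\phi_1)$ in which $\phi_b$ is satisfiable. Apply a separating circuit to the two restrictions of a satisfiable formula at one variable. It names a satisfiable restriction: by correctness if exactly one is satisfiable, and trivially if both are. Repeating this and checking the final assignment decides SAT.

For the second claim, take a language in $\mathrm{NP}\cap\mathrm{coNP}$ outside $\mathrm{P/poly}$, together with its complement. ∎

Fix a hard pair. By padding, all witnesses for strings of length $m$ have length exactly $\lambda=\lambda(m)\ge m$, a polynomial in $m$.

A public input is a list $p=(x_0,\dots,x_k)$ of strings of a common length $m$, none of which lies in $L_0\cap L_1$. This is a coNP condition, and it is vacuous if the pair is disjoint. The environment is that of Section 4.2, with $\alpha=1+1/\lambda$ and, for $1\le j\le k$,
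$$K_j^0=\{\text{witnesses for }x_j\in L_0\},\qquad K_j^1=\{\text{witnesses for }x_{j-1}\in L_1\}.$$

For the code, let $N=2\lambda+1$ and let $q$ be the least prime with $q\ge N$. Let $E(\kappa)$ list the values at $1,\dots,N$ of the polynomial over $\mathbb F_q$ whose coefficients are the bits of $\kappa$. Distinct keys agree in fewer than $\lambda$ positions. The number of items is $d=kNq^2=O(k\lambda^3)$.

**Lemma 5.** *This environment is explicit, and it has a $(1+\varepsilon)$-approximation algorithm that runs in time $2^{1/\varepsilon}$ times a polynomial in the input length.*

*Proof.* As in Lemma 2(a), a set that shows a key exposes at least $\lambda+1$ symbols of its codeword. We can interpolate the only candidate, check that the set shows it, and run the NP verifier on it. So grades and $F$ are computable in polynomial time.

We next check the hypothesis of Lemma 3. Suppose that no block is dead and that block $j<k$ is double. Then $x_j\in L_0$, so $x_j\notin L_1$ and $K_{j+1}^1=\emptyset$. Block $j+1$ is therefore not double. Since it is not dead, $x_{j+1}\in L_0$. By induction no later block is double, so at most one block is double.

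If $\lambda\ge1/\varepsilon$, return $(s,F(s))$, which has ratio $1+1/\lambda$. If $\lambda<1/\varepsilon$, we solve the problem exactly. When $s$ has a part of nonzero grade, $F(s)=OPT(s)$ by Lemma 2(b). Otherwise, try all $2^\lambda$ keys in each block $j$. Whenever the $j$-th part contains a point set for a key in $K_j^0$, replace the part by that point set. All grades remain $0$, and every part that has a thin subset of grade $0$ is now thin. The resulting type maximizes $F$ over the subsets of $s$. ∎

### 5.2 A monotone approximation separates the pair

**Lemma 6.** *Let $k=k(m)\ge1$ and $1/\Delta(m)$ be positive and polynomially bounded. There is no family of randomized polynomial-size circuits $Z(p,s)\in[0,1]$ that, for all large $m$ and some number $\zeta=\zeta(m)$, has the following properties on all public inputs $p=(x_0,\dots,x_k)$ with strings of length $m$:*

1. *$\mathbb EZ(p,s)$ is nondecreasing in $s$;*
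2. *$\mathbb EZ(p,s)\ge\zeta+\Delta$ when $OPT(s)=\alpha^k$;*
3. *$\mathbb EZ(p,s)\le\zeta$ when $OPT(s)=1$.*

*Proof.* Suppose that such circuits exist. We separate $Y_0$ from $Y_1$ at each large length $m$, and may assume that both contain strings of this length. Fix one witness for each such string. Let $\mu_0$ and $\mu_1$ be arbitrary distributions on the strings of length $m$ in $Y_0$ and $Y_1$.

Draw $y_1,\dots,y_k$ from $\mu_0$ and $y'_0,\dots,y'_k$ from $\mu_1$, all independently. Independently in each block $j$, draw $a_j\subseteq b_j$ by Lemma 2(c), where $\kappa^0$ is the witness of $y_j$ and $\kappa^1$ is the witness of $y'_{j-1}$. Define $s(j)$ by (1), and let
$$p(j)=(y'_0,\dots,y'_j,y_{j+1},\dots,y_k).$$
Each $p(j)$ is a legal public input.

Under $p(0)$, all parts of $s(0)$ are thin and have grade $0$, so its optimum is $\alpha^k$. Under $p(k)$, all parts of $s(k)$ are thick and have grade $0$, and no block is double. Its optimum is $1$ by Lemma 3. Using properties 2 and 3, and then property 1 with $s(j-1)\subseteq s(j)$, we obtain
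$$\begin{aligned}\Delta&\le\sum_{j=1}^k\big[\mathbb EZ(p(j-1),s(j-1))-\mathbb EZ(p(j),s(j))\big]\\&\le\sum_{j=1}^k\big[\mathbb EZ(p(j-1),s(j))-\mathbb EZ(p(j),s(j))\big].\end{aligned}$$
Choose $j$ for which the term in the last sum is at least $\Delta/k$.

The inputs $p(j-1)$ and $p(j)$ differ only in position $j$, where they hold $y_j$ and $y'_j$. By Lemma 2(c), the conditional law of $s(j)$ given all the strings depends only on $y'_0,\dots,y'_{j-1}$ and $y_{j+1},\dots,y_k$. So the other positions, the type $s(j)$ and the coins of $Z$ are jointly independent of $(y_j,y'_j)$. By averaging we can fix all of them. This gives a deterministic circuit $T$, with one input string and output in $[0,1]$, such that
$$\mathbb E_{y\sim\mu_0}T(y)-\mathbb E_{y'\sim\mu_1}T(y')\ge\Delta/k .$$
The size of $T$ is bounded by a polynomial that does not depend on $\mu_0$ or $\mu_1$.

We finish with a minimax argument, as in [13]. Consider the finite game in which one player picks a pair $(y,y')\in Y_0\times Y_1$ of length $m$, the other picks a circuit $T$ of this size, and the payoff is $T(y)-T(y')$. Against a mixed strategy of the first player, only its two marginals matter. The value of the game is therefore at least $\Delta/k$. Hence some distribution on circuits satisfies
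$$\min_{y\in Y_0}\mathbb E_TT(y)\ge\max_{y'\in Y_1}\mathbb E_TT(y')+\Delta/k .$$
By Hoeffding's inequality and a union bound, the average of some $O(mk^2/\Delta^2)$ circuits is within $\Delta/(3k)$ of $\mathbb E_TT$ on all $2^m$ strings. Comparing this average with a threshold separates $Y_0$ from $Y_1$ in polynomial size. This contradicts the hardness of the pair. ∎

*Proof of Theorem 4.* Lemmas 4 and 5 give the environment and its PTAS. Let $X(p,s)$ be the utility that a mechanism delivers, so $0\le X\le OPT$. Note that $\alpha^\lambda\ge2$.

(a) We may assume $\delta<1$. Take an integer $e\ge4/\delta$ and let $k=\lambda^e$. Then $\log_2\alpha^k\ge\lambda^{e-1}$, whereas
$$d^{1-\delta}=O\big(\lambda^{(e+3)(1-\delta)}\big)=o(\lambda^{e-1}).$$
For large $m$ the assumed ratio is thus less than $\alpha^k$. Let $Z=1$ if $X>1$, and $Z=0$ otherwise. This is monotone for every fixing of the coins, and it has the properties in Lemma 6 with $\zeta=0$ and $\Delta=1/2$. That is a contradiction.

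(b) Take $k=\lambda^2$ and $Z=X/\alpha^k$. The properties in Lemma 6 hold with $\zeta=\alpha^{-k}\le2^{-\lambda}$ and $\Delta=d^{-c}-\alpha^{-k}$. For large $m$ this $\Delta$ is at least an inverse polynomial, again a contradiction. ∎

The proof uses only the value $X$, never the outcome that attains it. So in this environment no polynomial-time computable monotone function, such as the value of a monotone linear relaxation, approximates $OPT$ within $2^{d^{1-\delta}}$.

The mechanism of [14] is *group strategy-proof* in a strong sense: every agent's utility is nondecreasing in the entire profile. For exact algorithms this comes for free. For approximation algorithms it does not.

**Corollary 3.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is an explicit environment with one-bit types, and with $\mathcal P\in\mathrm{coNP}$, that has an SP PTAS. For no $\delta>0$ does it have a deterministic polynomial-time mechanism of ratio $2^{n^{1-\delta}}$ that is group strategy-proof in this sense.*

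*Proof.* In the environment of Theorem 4, give each item to a separate agent, so that $n=d$. Let an outcome $(t,v_1,\dots,v_n)$ be feasible at $s$ when $t\subseteq s$ and all $v_i\le F(t)$. Theorem 1 gives an SP PTAS. Under a group strategy-proof mechanism of ratio $\beta$, the utility of agent 1 is a monotone function between $OPT/\beta$ and $OPT$. Theorem 4(a) applies to it. ∎

## 6. Application: Single-path route allocation

### 6.1 Setting

The routing problem of [14] lets a file be split over many routes, and is solved there by linear programming. We require one path per file.

The public input is a directed network with arc capacities and a list of transfers. Each transfer has a source, a sink and a file size. An outcome gives each transfer a path and a rate, and the rates through an arc may not exceed its capacity.

Each agent owns at least one transfer and at most $d$ arcs, and the capacities of her arcs are private. Her utility is the smallest value of rate divided by size among her transfers, which is the reciprocal of her delay. There are no outside options. Maximizing $w$ means minimizing the largest delay.

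Raising capacities preserves feasibility, and rates can be lowered or scaled. So this environment is resource monotone and scalable, and it has free disposal.

### 6.2 Max-min objective

**Theorem 5.**

*(a) On any class of networks in which each agent owns a constant number of arcs, a polynomial-time $\alpha$-approximation algorithm yields a polynomial-time SP mechanism of ratio $\alpha$.*

*(b) Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a class of networks, with one agent and private capacities in $\{0,1\}$, that has a PTAS but has no polynomial-time truthful-in-expectation mechanism of ratio $2-\varepsilon$ for any $\varepsilon\in(0,1)$.*

Part (a) covers the case, considered in [14], of one private node capacity per user: split each node into an arc.

*Proof.* Part (a) is Theorem 1.

For (b), take the public inputs $p$ of Section 5 with $k=\lfloor\log_\alpha2\rfloor$, so that $2/\alpha<\alpha^k\le2$. Since $F$ is computable in polynomial time, we can build a CNF formula $\Phi$ with variables $t_1,\dots,t_d$, variables $e_0,\dots,e_k$ and auxiliary variables, having the following property. An assignment to $(t,e)$ extends to a satisfying assignment exactly when $e$ is the indicator of the $j$ with $F(t)=\alpha^j$. The extension is efficiently computable.

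We turn $\Phi$ into a network, labelled by $p$, by the usual disjoint-paths construction (compare [10]).

- Each variable has a transfer. Its source and sink are joined by two internally disjoint paths, the *true track* and the *false track*.
- Each occurrence of a literal in a clause has its own arc, which lies on the track that makes the literal false. These arcs are interior arcs of the tracks and share no endpoints.
- Each clause has a transfer. Its source has an arc to the tail of each of its occurrence arcs, and its sink has an arc from each of their heads.
- The first arc on the true track of $t_i$ is private and has capacity $1$ if $i\in s$ and $0$ otherwise. The first arc on the true track of $e_j$ has capacity $\alpha^j/2$. All other capacities are $1$.

The agent owns all transfers, and every file has size $1/2$. Her utility is twice the smallest rate.

Given $t\subseteq s$, route each variable according to the satisfying assignment for $t$, and route each clause through the arc of a true literal. These paths are arc-disjoint and all support rate $F(t)/2$. So utility $F(t)$ is attainable, and the routing can be computed from $t$.

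Conversely, consider a routing of utility greater than $1$. All rates exceed $1/2$, so no arc is shared. A variable transfer must follow one of its tracks, because the only exits lead to clause sinks. This defines an assignment, and the private capacities force $t\subseteq s$. Each clause transfer must use one of its own occurrence arcs, so each clause contains a true literal. Hence $e_j$ is true for the $j$ with $F(t)=\alpha^j$, and the first arc of its track limits the utility to $F(t)$.

Since $F\ge1$, the optimum of the routing problem equals $\max_{t\subseteq s}F(t)$. Lemma 5 therefore gives a PTAS.

Finally, suppose that a polynomial-time truthful-in-expectation mechanism has ratio $2-\varepsilon$ and delivers utility $X$. Then $Z=X/\alpha^k$ has the properties in Lemma 6 with $\zeta=\alpha^{-k}$ and
$$\Delta=\frac1{2-\varepsilon}-\alpha^{-k}\ge\frac1{2-\varepsilon}-\frac\alpha2 .$$
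For large $m$ this is bounded below by a positive constant, a contradiction. ∎

## 7. Conclusion and further work

The reduction of [14] from mechanisms to exact algorithms has a lossless counterpart for approximation algorithms when each agent holds a constant number of kinds of resources. It also has one for an FPTAS when amounts are polynomially bounded or the optimum scales. It has none in general: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a problem with a PTAS can force a ratio of $2^{d^{1-\delta}}$ on deterministic polynomial-time mechanisms.

Several questions remain open. First, we do not know whether an FPTAS can always be made strategy-proof when $d$ is large, amounts are written in binary and the environment is not scalable. Second, the exponents in Corollary 2 are tight only up to logarithmic factors. Third, our hard networks are specially constructed, and it would be interesting to find a gap on a standard class of networks.
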